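\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{SCOPE: Simultaneous Confidence Statements on Profile Equality in Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing tests of whether network nodes share a membership profile concern a preselected pair or group and need diverging degrees. We propose SCOPE, a confidence set for the entire partition of the nodes by profile. It has finite-sample coverage in every degree-corrected mixed membership model with at most $\sqrt n$ communities, with no condition on degrees, eigenvalues or signal strength. It therefore bounds the false discoveries in all sets of node pairs at once. Our main result is that these bounds are asymptotically optimal at bounded degree, for every bounded kernel, although SCOPE is told nothing about the model. The number of errors that it certifies is no larger than the number actually made by an oracle that knows the model, receives any $o(n)$ bits about the true memberships, and sees any fixed fraction $t<1$ of the edges. Profiles that no test can tell apart are counted as equal, a convention that cannot be dropped. For block models with a known number of distinguishable communities, we also obtain optimal control of false links and an honest confidence ball whose radius matches the oracle misclassification rate. The results are information-theoretic: one step of SCOPE samples from a posterior distribution, which may take exponential time.
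\end{abstract}

\textit{Running title}: SCOPE

\section{Introduction}\label{Sec1}

Many social, biological and citation networks are large and sparse, with only a handful of neighbors per node. Their structure is commonly described by the stochastic block model (Holland et al., 1983), its degree-corrected and mixed membership versions (Karrer and Newman, 2011; Airoldi et al., 2008), or the degree-corrected mixed membership (DCMM) model that contains them all (Jin et al., 2017). When degrees are bounded, every method errs on a positive fraction of the nodes. An analyst then needs to know how many of the reported findings are wrong.

Fan, Fan, Han and Lv (2022) introduced SIMPLE, a chi-square test of whether two given nodes have the same membership profile when degrees grow polynomially. Among the problems they left open were error control for many such tests at once and inference under more general network models. Du and Tang (2023) lowered the degree requirement to $\omega(\log n)$. Fan, Fan, Lv and Yang (2022) tested a group of nodes at degree $\omega(\log^8n)$. Related work treats mixing probabilities (Bhattacharya et al., 2023), combinatorial properties of communities (Shen and Lu, 2020) and confidence sets in the planted bisection model (Kleijn and van Waaij, 2023). All of these results need diverging degrees. The procedures of Rebafka et al. (2022) and Auerbach et al. (2026) have different targets, namely noisy edges and link densities between selected groups.

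Bounded degree brings three obstacles. There is no central limit theorem at a node. The parameters need not be consistently estimable (Mossel et al., 2015). Finally, the best attainable error is unknown in general, even when the parameters are given. It has been determined in special cases, such as two symmetric communities (Mossel et al., 2016; Yu and Polyanskiy, 2024; see Hopkins et al., 2026, for a robust version) and large signal-to-noise ratio (Chin and Sly, 2021). Without knowing the parameters, one can achieve optimal exact recovery at logarithmic degree (Abbe and Sandon, 2015), and estimate the part of a sparse kernel that lies above the Kesten--Stigum threshold (Abbe et al., 2023).

We show that valid and optimal simultaneous inference is nevertheless possible. Our method, simultaneous confidence statements on profile equality (SCOPE), is valid for each $n$ and for fixed memberships (Theorem \ref{T1}). For every bounded kernel and every signal strength, it matches any oracle that sees slightly fewer edges (Theorem \ref{T2}). This includes signal strengths below the Kesten--Stigum threshold. When the number of communities is known, the same holds for declaring links and for clustering (Theorem \ref{T3}). To our knowledge, neither simultaneous inference on memberships at bounded degree nor adaptive optimality over all bounded kernels was previously available.

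The proof never computes the optimal error. We repeatedly draw from the posterior of a generic block model, revealing a few more edges each time. Each draw acts as a substitute for the truth: anything computed earlier agrees with the draw as well as it agrees with the true profiles. An energy argument then shows that finitely many draws capture what any oracle can extract. Edges that were never revealed measure the quality of the resulting partition.

Several ingredients have a history. Bounds that hold for all rejection sets are due to Genovese and Wasserman (2006) and Goeman and Solari (2011). Held-out edges were used by Li et al. (2020) and Bayesian block models by Nowicki and Snijders (2001). Inverting a confidence set for a mixture follows Donoho (1988) and Ignatiadis and Wager (2022), and competing with an oracle goes back to Robbins (1951). Our proofs use an entropy bound in the style of Barron (1987), a transfer from a planted law as in Achlioptas and Coja-Oghlan (2008), the energy increment of Frieze and Kannan (1999), and the blowing-up lemma of Ahlswede et al. (1976). Lemma \ref{L4} is similar in spirit to the pinning lemma (Coja-Oghlan et al., 2018) and to omniprediction (Gopalan et al., 2022).

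Section \ref{Sec2} sets up the problem and Section \ref{Sec3} gives the method and its theory. Section \ref{Sec4} works out examples, and Section \ref{Sec5} discusses limitations. The Supplementary Material contains the proofs.

\section{Simultaneous inference in sparse networks}\label{Sec2}

\subsection{Model setting}

Let $X$ be the adjacency matrix of a graph on $[n]$, $n\ge3$, without self loops. Its edges are independent with probabilities given by a symmetric matrix $H=(h_{ab})\in[0,1]^{n\times n}$. In the DCMM model,
\begin{equation}\label{dcmm}
h_{ab}=\theta_a\theta_b\,\pi_a^TP\pi_b,
\end{equation}
where $\theta_a>0$, the probability vector $\pi_a\in\mathbb R^K$ is the profile of node $a$, and $P$ is symmetric with nonnegative entries. We consider all $\binom n2$ hypotheses $H_{0,ab}:\pi_a=\pi_b$.

Let $E_*$ be the partition of $[n]$ by profile. Nodes in one class have proportional rows of $H$. For a general $H$, we let $E_*$ group the rows that are positive multiples of one another. We identify a partition with the set of unordered pairs lying in a common class. A set $R$ of rejected pairs then has
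\[
\FDP(R)=\frac{|R\cap E_*|}{|R|\vee1},\qquad \Pow(R)=\frac{|R\setminus E_*|}{(\binom n2-|E_*|)\vee 1}.
\]
Validity needs only the following condition.

\begin{cond}\label{C1}
Either $\mathrm{rank}(H)\le\sqrt n$ or $\max_{a,b}h_{ab}\le n^{-1/2}$.
\end{cond}

It holds in every model \eqref{dcmm} with $K\le\sqrt n$. We study power in the general bounded-degree kernel model.

\begin{cond}\label{C2}
$h_{ab}=\rho_nW(\xi_a,\xi_b)$, where $n\rho_n\to1$, the latent variables $\xi_a$ are independent and uniform on $[0,1]$, and $W\ge0$ is a fixed bounded symmetric measurable function.
\end{cond}

The kernel may have infinite rank and need not be smooth. The DCMM model corresponds to $W(x,y)=\theta(x)\theta(y)\pi(x)^TP\pi(y)$. Condition \ref{C2} implies Condition \ref{C1} for large $n$.

\subsection{Technical preparation}

Give each observed edge an independent uniform mark in $[0,1]$ and an independent uniform orientation. Let $X_t$ be the unoriented graph of edges with mark at most $t$. An object is \emph{$t$-computable} if it is a function of $(X_s)_{s\le t}$ and of an independent random seed. The function may depend on $W$, and its running time is unrestricted.

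\begin{deff}
A $t$-list is a $t$-computable family with $e^{o(n)}$ members.
\end{deff}

An oracle that receives $o(n)$ bits about the truth, such as the communities of $o(n)$ nodes, outputs a member of a list. We will compete with all members at once.

Put $m(x)=\int W(x,y)\,dy$. When $m(x)>0$, the density $\bar W_x=W(x,\cdot)/m(x)$ is the profile of $x$ with its degree removed.

\begin{deff}\label{D2}
Let $m(x),m(x')>0$. Join a new node to each $b\in[n]$ independently with probability $r\bar W_z(\xi_b)/n$, where $z$ is $x$ or $x'$. The pair $(x,x')$ is $t$-testable if the total variation distance between the two laws of $(X_t,S_n,\text{new row})$ has positive limit inferior, for some $r>0$ and some side information $S_n$ about the original nodes with $e^{o(n)}$ possible values.
\end{deff}

In words, someone who knows the model can tell the two profiles apart slightly better than by tossing a coin. Let $\cU_t$ be the set of node pairs $\{a,b\}$ for which $(\xi_a,\xi_b)$ is not $t$-testable.

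Sets of pairs are also viewed as symmetric $0$--$1$ matrices with zero diagonal. We write $\ip{U}{U'}=n^{-2}\sum_{a,b}U_{ab}U'_{ab}$, and $F_a$ for the $a$th row of a matrix $F$. The Gram determinant
\[
\omega(v,v')=\|v\|^2\|v'\|^2-(v^Tv')^2=\sum_{i<j}(v_iv'_j-v_jv'_i)^2
\]
vanishes exactly when $v$ and $v'$ are collinear, and $\omega(\Gamma v,\Gamma v')\le\|\Gamma\|^4\omega(v,v')$ for any matrix $\Gamma$. The mass function of independent Poisson variables with mean vector $v$ is $\Po(\cdot\,;v)$. ``With high probability'' means with probability tending to one.

\section{SCOPE and its theory}\label{Sec3}

\subsection{The confidence set}\label{Sec3.1}

Fix a level $\alpha\in(0,1)$. Put $J_n=\lceil\log n\rceil$ and $t_s=1-2^{-s}$.

\emph{Step 1: posterior draws.} In the working model $\QQ_{k,B}$, the labels $\sigma_a$ are independent and uniform on $[k]$. The symmetric $k\times k$ matrix $w$ has independent uniform entries in $[0,B]$, and the edge probabilities are $w_{\sigma_a\sigma_b}/n$. For all positive integers $s,k,B\le J_n$, independently draw $\sigma^{s,k,B}$ from the posterior of $\QQ_{k,B}$ given the thinned graph $X_{t_s}$. For $J\le J_n$, label node $a$ by
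\[
\ell_J(a)=\big(\sigma_a^{s,k,B}\big)_{s,k,B\le J}.
\]
This labeling is $t_J$-computable and takes values in a finite set $\cL_J$ that does not depend on $n$. We call its level sets \emph{cells}.

\emph{Step 2: held-out counts.} Given a labeling $\ell:[n]\to\cL$ and times $t<t'$, let $Y_a(c)$ count the edges with mark in $(t,t']$ that point from $a$ to a node with label $c$. The vector $Y_a$ is nearly Poisson with mean $u_a$, where
\begin{equation}\label{u}
u_a(c)=\frac{t'-t}{2}\sum_{b:\,\ell(b)=c}h_{ab}.
\end{equation}
Nodes with the same profile have collinear vectors $u_a$. For candidate means $v=(v_a)_{a\le n}$ in $[0,\infty)^{\cL}$, define arrays indexed by labels $c$ and count vectors $y$:
\[
\widehat p(c,y)=\frac1n\#\{a:\ell(a)=c,\ Y_a=y\},\qquad p_v(c,y)=\frac1n\sum_{a:\,\ell(a)=c}\Po(y;v_a).
\]
At \emph{level $J$} we take $\ell=\ell_J$ and $(t,t')=(t_J,1)$.

\emph{Step 3: inversion.} Put
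\[
\Lambda=\log(3n/\alpha),\qquad \widehat D=2\max_a\sum_bX_{ab}+9\Lambda,\qquad \epsilon_n=7\widehat D^2/\sqrt n.
\]
The set $\cE$ consists of the partitions $E$ for which, at every level $J\le J_n$, some $v$ satisfies
\begin{equation}\label{witness}
\|\widehat p-p_v\|_2\le\epsilon_n\qquad\text{and}\qquad\omega(v_a,v_b)=0\ \text{ for all }\{a,b\}\in E.
\end{equation}
Here and below, an empty confidence set is replaced by the set of all candidate partitions.

\begin{thm}\label{T1}
For every $n$ and every $H$ satisfying Condition \ref{C1},
\[
\PP(E_*\notin\cE)\le(2J_n+1)\alpha/(3n)\le\alpha.
\]
The same holds if each $\ell_J$ is replaced by any $t_J$-computable labeling.
\end{thm}

Define $\widehat V(R)=\max_{E\in\cE}|R\cap E|$. With probability at least $1-\alpha$, every set $R$, however it was chosen, contains at most $\widehat V(R)$ true null hypotheses. For a target $q\in(0,1)$, let $\widehat R$ maximize $|R|-\widehat V(R)$ subject to $\widehat V(R)\le q|R|$. Then
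\[
\PP\big(\FDP(\widehat R)>q\big)\le\alpha .
\]

\subsection{Optimality for all kernels}

In the asymptotic results, $\alpha$ is fixed or, more generally, at least $n^{-2}$.

\begin{thm}\label{T2}
Assume Condition \ref{C2}. Fix $t\in(0,1)$, $\eta>0$ and a $t$-list of sets of pairs. With high probability, for every member $R^\circ$ of the list there is a set $R$ such that
\[
|R|=|R^\circ|\qquad\text{and}\qquad\widehat V(R)\le|R^\circ\cap\cU_t|+\eta n^2 .
\]
\end{thm}

The left side of the inequality is a confidence bound computed without knowledge of $W$. The right side counts the errors that the oracle actually makes. Since $t$ can be arbitrarily close to one, adaptation and certification together cost less than any fixed fraction of the edges.

\begin{coro}\label{Co1}
In the setting of Theorem \ref{T2}, let $q'<q$. With high probability, every member with $|R^\circ\cap\cU_t|\le q'|R^\circ|$ satisfies $|\widehat R\setminus E_*|\ge|R^\circ\setminus\cU_t|-\eta n^2$.
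\end{coro}

When all distinct profiles are testable, $\cU_t=E_*$, and the comparison is with every oracle whose false discovery proportion is at most $q'$.

\begin{remark}
No method satisfies Theorem \ref{T2} with $E_*$ in place of $\cU_t$ for all kernels. Strictly below the Kesten--Stigum threshold, the symmetric two-community model is contiguous to an Erd\H{o}s--R\'enyi graph (Mossel et al., 2015). Any confidence set with coverage tending to one then contains the one-class partition with high probability. It gives $\widehat V(R)=|R|$, although only half of all pairs belong to $E_*$.
\end{remark}

\subsection{Links and clustering}

Declaring that two nodes \emph{do} share a profile requires an upper bound on the number of profiles, since $\cE$ is closed under refinement. Suppose that $E_*$ is known to have at most $K$ classes, and let $\cE_K$ consist of the members of $\cE$ with at most $K$ classes. Define
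\[
\widehat V_{\rm link}(R)=\max_{E\in\cE_K}|R\setminus E|,\qquad \widehat r=\min_{E'}\max_{E\in\cE_K}\Mis(E',E).
\]
Here $E'$ ranges over partitions with at most $K$ classes, and $\Mis$ is the fraction of misclassified nodes under the best matching of classes. Let $\widehat E$ attain the minimum. By Theorem \ref{T1}, with probability at least $1-\alpha$, every $R$ contains at most $\widehat V_{\rm link}(R)$ false links and $\Mis(\widehat E,E_*)\le\widehat r$.

\begin{cond}\label{C3}
$W(x,y)=\theta(x)\theta(y)P_{z(x)z(y)}$, where $\theta$ is bounded away from $0$ and $\infty$, and $z$ takes each of $K\ge2$ values with positive probability. Any two distinct communities are $t$-testable.
\end{cond}

\begin{thm}\label{T3}
Assume Conditions \ref{C2} and \ref{C3} for some $t<1$, and fix $\eta>0$.
\begin{enumerate}
\item[i)] For any $t$-list of sets of pairs, with high probability every member $R^\circ$ admits a set $R$ with $|R|=|R^\circ|$ and $\widehat V_{\rm link}(R)\le|R^\circ\setminus E_*|+\eta n^2$.
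\item[ii)] For any $t$-list of partitions with at most $K$ classes, with high probability every member $E^\circ$ satisfies $\widehat r\le\Mis(E^\circ,E_*)+\eta$.
\end{enumerate}
\end{thm}

Thus $\widehat E$ is as accurate as the Bayes rule that knows the parameters and observes $X_t$, and it comes with an honest bound on its own error. The matrix $P$ may be singular or indefinite.

\section{Examples}\label{Sec4}

\subsection{Degree-corrected mixed membership models}

\begin{prop}\label{P1}
Assume Condition \ref{C2}.
\begin{enumerate}
\item[i)] If $m(\xi)$ has different laws under $\xi\sim\bar W_x$ and $\xi\sim\bar W_{x'}$, then $(x,x')$ is $t$-testable for every $t>0$.
\item[ii)] Let $W=dW_0$ with $W_0(x,y)=\theta(x)\theta(y)\pi(x)^TP\pi(y)$. Suppose that $K\ge2$, that $\theta$ is bounded away from $0$ and $\infty$, and that $P$ and $\int\pi\pi^T$ are nonsingular. For some constant $d_0$, all $d\ge d_0$ and all $t\ge1/2$, every pair with $\pi(x)\ne\pi(x')$ is $t$-testable.
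\end{enumerate}
\end{prop}

Part i) needs no lower bound on the signal strength. Denser networks can be handled by thinning. For each $j\le n$, apply SCOPE to $X_{1/j}$ at level $\alpha/n$, and intersect the resulting sets. Thinning preserves $E_*$ and Condition \ref{C1}, so the intersection has coverage at least $1-\alpha$. It also inherits Theorems \ref{T2} and \ref{T3} from $j=1$.

\begin{coro}\label{Co2}
Let $h_{ab}=d_nW_0(\xi_a,\xi_b)/n$, with $W_0$ as in Proposition \ref{P1} and $d_n\to\infty$ at any rate. The set $\widehat R$ built from the intersection satisfies $\Pow(\widehat R)\to1$ in probability.
\end{coro}

\subsection{Two symmetric communities}

Let $W$ equal $d(1+\lambda)$ within, and $d(1-\lambda)$ between, two communities of mass $1/2$, where $0<|\lambda|<1$. On a Galton--Watson tree with Poisson$(d)$ offspring, give the root a uniform spin $\pm1$, and let each child keep its parent's spin with probability $(1+\lambda)/2$. Let $M$ be the limit in law, as $r\to\infty$, of the mean of the root spin given the tree and the spins at depth $r$. With $M'$ an independent copy, put $\zeta=(1+MM')/2$ and
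\[
\beta(q)=\sup\big\{2\,\EE[\phi(\zeta)(1-\zeta)]:\ 0\le\phi\le1,\ \EE[\phi(\zeta)(\zeta-q)]\le0\big\}.
\]

\begin{thm}\label{T4}
For each $q\in(0,1/2)$, $\Pow(\widehat R)\to\beta(q)$ in probability. Any procedure $R$ with $\PP(\FDP(R)\le q)\to1$ has $\limsup\EE\,\Pow(R)\le\beta(q)$, even if it knows $(d,\lambda)$ and sees all the edges. Moreover, $\beta(q)>0$ if and only if $d\lambda^2>1$.
\end{thm}

Hence a positive fraction of all true differences can be certified at any error level, however small, as soon as the Kesten--Stigum threshold is crossed.

\section{Discussions}\label{Sec5}

A single sparse network contains enough information both to reach the oracle's conclusions about memberships and to certify their error rate. SCOPE establishes this as a statistical fact, and it is not yet a practical algorithm. Its constants are conservative, the optimality theorems come without rates, and we report no numerical study. The theorems do not cover unbounded kernels, or contrasts that shrink while degrees grow.

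Validity survives when the posterior draws are replaced by any fast method, including a Markov chain that has not mixed. Full optimality in polynomial time should not be expected, because Theorem \ref{T3} covers block models in which recovery is possible but conjectured to be hard. Rates of convergence, and optimality among efficient procedures, remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Abbe, E., S. Li, and A. Sly (2023). Learning sparse graphons and the generalized Kesten--Stigum threshold. \emph{Ann. Statist.} 51.
\item Abbe, E. and C. Sandon (2015). Recovering communities in the general stochastic block model without knowing the parameters. \emph{NeurIPS}.
\item Achlioptas, D. and A. Coja-Oghlan (2008). Algorithmic barriers from phase transitions. \emph{FOCS}.
\item Ahlswede, R., P. G\'acs, and J. K\"orner (1976). Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrsch. Verw. Gebiete} 34.
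\item Airoldi, E. M., D. M. Blei, S. E. Fienberg, and E. P. Xing (2008). Mixed membership stochastic blockmodels. \emph{J. Mach. Learn. Res.} 9.
\item Auerbach, E., J. Auerbach, and S. McKenzie (2026). Post-selection inference for network structure. arXiv:2607.00312.
\item Barron, A. R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer.
\item Bhattacharya, S., J. Fan, and J. Hou (2023). Inferences on mixing probabilities and ranking in mixed-membership models. arXiv:2308.14988.
\item Chin, B. and A. Sly (2021). Optimal reconstruction of general sparse stochastic block models. arXiv:2111.00697.
\item Coja-Oghlan, A., F. Krzakala, W. Perkins, and L. Zdeborov\'a (2018). Information-theoretic thresholds from the cavity method. \emph{Adv. Math.} 333.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16.
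\item Du, X. and M. Tang (2023). Hypothesis testing for equality of latent positions in random graphs. \emph{Bernoulli} 29.
\item Evans, W., C. Kenyon, Y. Peres, and L. J. Schulman (2000). Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10.
\item Fan, J., Y. Fan, X. Han, and J. Lv (2022). SIMPLE: statistical inference on membership profiles in large networks. \emph{J. R. Stat. Soc. B} 84. arXiv:1910.01734.
\item Fan, J., Y. Fan, J. Lv, and F. Yang (2022). SIMPLE-RC: group network inference with non-sharp nulls and weak signals. arXiv:2211.00128.
\item Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.
\item Genovese, C. R. and L. Wasserman (2006). Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.} 101.
\item Goeman, J. J. and A. Solari (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.
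\item Gopalan, P., A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder (2022). Omnipredictors. \emph{ITCS}.
\item Holland, P. W., K. B. Laskey, and S. Leinhardt (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.
\item Hopkins, S. B., Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer (2026). Optimal robust community detection. arXiv:2611.25157.
\item Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117.
\item Jin, J., Z. T. Ke, and S. Luo (2017). Estimating network memberships by simplex vertex hunting. arXiv:1708.07852.
\item Karrer, B. and M. E. J. Newman (2011). Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83.
\item Kleijn, B. J. K. and J. van Waaij (2023). Asymptotic uncertainty quantification for communities in sparse planted bi-section models. \emph{J. Statist. Plann. Inference} 227.
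\item Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51.
\item Li, T., E. Levina, and J. Zhu (2020). Network cross-validation by edge sampling. \emph{Biometrika} 107.
\item Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}.
\item Mossel, E., J. Neeman, and A. Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.
\item Mossel, E., J. Neeman, and A. Sly (2016). Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.} 26.
\item Mossel, E., J. Neeman, and A. Sly (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} 38.
\item Nowicki, K. and T. A. B. Snijders (2001). Estimation and prediction for stochastic blockstructures. \emph{J. Amer. Statist. Assoc.} 96.
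\item Rebafka, T., \'E. Roquain, and F. Villers (2022). Powerful multiple testing of paired null hypotheses using a latent graph model. \emph{Electron. J. Stat.} 16.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp.}
\item Shen, S. and J. Lu (2020). Combinatorial-probabilistic trade-off: community properties test in the stochastic block models. arXiv:2010.15063.
\item Yu, Q. and Y. Polyanskiy (2024). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. \emph{IEEE Trans. Inform. Theory} 70.
\end{list}}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Proofs of main results}

Under Condition \ref{C2}, fix an integer $B>\sup W$, so that $h_{ab}\le B/n$ for large $n$. The maximum degree is at most $\log n$ with high probability, and hence $\epsilon_n=o_p(1)$. For $F\in[-1,1]^{n\times L}$ and a function $\psi$ on $[-B,B]^L\times[-B,B]^L$, define the matrix
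\[
\Psi(H,F)_{ab}=\psi\big((HF)_a,(HF)_b\big).
\]
The \emph{averaging matrix} of a partition is the orthogonal projection onto the vectors that are constant on its classes. We use the fact that a Poisson mixture determines its mixing measure, because its generating function gives the Laplace transform of that measure on an open set. The lemmas are stated and proved in Section \ref{SecB}.

\subsection{Proof of Theorem \ref{T1}}

Let $D=1\vee\max_a\sum_bh_{ab}$. If $\mathrm{rank}(H)\le\sqrt n$, then $\|H\|\le D$ gives $\|H\|_F^2\le\sqrt nD^2$ and $\tr H\le\sqrt nD$. If $\max h_{ab}\le n^{-1/2}$, then $\|H\|_F^2\le\sqrt nD$ and $\tr H\le\sqrt n$. In both cases $\|H\|_F^2+\tr H\le2\sqrt nD^2$.

If $D\le9\Lambda$, then $\widehat D\ge D$. Otherwise some node has expected degree at least $D-1\ge8\Lambda$. By Chernoff's bound, its degree is below $(D-1)/2$ with probability at most $e^{-\Lambda}$. Thus $\PP(\widehat D<D)\le e^{-\Lambda}$.

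Fix a level $J$, and let $\widetilde p$ be the analogue of $\widehat p$ for the Poisson vectors of Lemma \ref{L1}. Given $\ell_J$, it is an average of $n$ independent unit vectors and has mean $p_u$. So $\EE\|\widetilde p-p_u\|_2\le n^{-1/2}$. One node moves $\widetilde p$ by at most $\sqrt2/n$. McDiarmid's inequality and Lemma \ref{L1} give, with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{A1}
\|\widehat p-p_u\|_2\le\frac{1+\sqrt\Lambda}{\sqrt n}+\frac{3(2\sqrt nD^2+\Lambda)}{n}.
\end{equation}
When $\widehat D\ge D$, the right side is at most $\epsilon_n$, because $\widehat D\ge9\Lambda\ge9$. Then $v=u$ satisfies \eqref{witness} for $E_*$. A union bound over the levels finishes the proof. \qed

\subsection{Proof of Theorem \ref{T2}}

Fix $\eta\in(0,1)$. As $\eta$ is arbitrary, it suffices to prove the conclusion with error $C\eta n^2$ and probability $1-\eta-o(1)$.

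\emph{Step 1: averaging the oracle's set.} Take $L$, $\delta$ and the list from Lemma \ref{L5} ii), and let $F$ be a member with the property stated there. Put $\psi=\chi\circ\omega$, where $\chi$ is continuous with values in $[0,1]$, equals $1$ on $[0,2\delta]$ and vanishes on $[3\delta,\infty)$. Write $\Psi=\Psi(H,F)$. Choose $\kappa\in(0,1)$ such that moving two vectors within $[-B,B]^L$ by at most $\kappa$ each changes $\omega$ by at most $\delta$.

Apply Lemma \ref{L4}, with tolerance $\eta\kappa$, to the product of the two lists. It gives a fixed level $J$ and, for each $R^\circ$, an averaging matrix $A$. The matrix $\bar R=AR^\circ A$ has entries in $[0,1]$, is constant on products of cells of $\ell_J$, and has the same entry sum as $R^\circ$. Moreover,
\begin{equation}\label{A2}
\ip{\bar R}{\Psi}\le\ip{R^\circ}{\Psi}+\eta\le\ip{R^\circ}{\cU_t}+2\eta .
\end{equation}

\emph{Step 2: the cells separate the profiles.} Call node $a$ regular if $\|(HF-HAF)_a\|\le\kappa$. By Lemma \ref{L4} b) and Markov's inequality, all but $\eta n$ nodes are regular. If $a,b$ are regular and $\Psi_{ab}<1$, then $\omega((HAF)_a,(HAF)_b)\ge\delta$.

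Let $u_a$ be the vectors \eqref{u} at level $J$. Since $AF$ is constant on cells, $(HAF)_a=2^{J+1}\Gamma u_a$ for an $L\times|\cL_J|$ matrix $\Gamma$ with entries in $[-1,1]$. Hence, for a constant $\delta'>0$ depending only on $\delta,L,J$,
\begin{equation}\label{A3}
a,b\text{ regular and }\Psi_{ab}<1\quad\Longrightarrow\quad\omega(u_a,u_b)\ge\delta'.
\end{equation}

\emph{Step 3: a certificate.} For nonnegative vectors $v,v'$ and $S=\|v\|_1+\|v'\|_1$, define
\[
g(v,v')=1-\Big(e^{-S}\sum_{i=0}^{j}\frac{S^i}{i!}\Big)\Big\{1-\big(1-\omega(v,v')/j\big)^{2j^2}\Big\}.
\]
The first bracket lies in $[0,1]$ and the second is at most one. So $g\ge0$ everywhere, and $g=1$ when $\omega=0$. Fix $j$ so large that, on the set $\{\|v\|_1,\|v'\|_1\le B\}$, we have $g\le1$ throughout and $g\le\eta$ where $\omega\ge\delta'$. Write $g[v]=(g(v_a,v_b))_{a,b}$. By \eqref{A3},
\[
\ip{\bar R}{g[u]}\le\ip{\bar R}{\Psi}+3\eta .
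\]

The function $1-g$ is $e^{-S}$ times a polynomial, so it is a finite linear combination of products $\Po(y;v)\Po(y';v')$. As $\bar R$ is constant on products of cells, $\ip{\bar R}{g[v]}$ is a quadratic polynomial, with bounded coefficients, in boundedly many coordinates of $p_v$. Let $E\in\cE$, and let $v$ satisfy \eqref{witness} at level $J$. With high probability, \eqref{A1} gives $\|p_v-p_u\|_2\le2\epsilon_n$ for all such $v$. Therefore, uniformly in $E\in\cE$ and $R^\circ$,
\begin{equation}\label{A4}
\ip{\bar R}{E}\le\ip{\bar R}{g[v]}=\ip{\bar R}{g[u]}+O(\epsilon_n)\le\ip{R^\circ}{\cU_t}+5\eta+O(\epsilon_n).
\end{equation}

\emph{Step 4: rounding.} Include each pair $\{a,b\}$ in a set $R$ independently with probability $\bar R_{ab}$. There are at most $n^n$ partitions. By Hoeffding's inequality, some outcome satisfies
\begin{equation}\label{A5}
\max_E|\ip{R-\bar R}{E}|=O(n^{-1/2}\log n),
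\end{equation}
where the maximum is over all partitions. The one-class partition gives $|R|=|R^\circ|+o(n^2)$. Add or remove $o(n^2)$ pairs to make the sizes equal. Now \eqref{A4} and \eqref{A5} give the theorem. \qed

\subsection{Proof of Corollary \ref{Co1}}

The claim is trivial if $|R^\circ|\le\eta n^2$. Otherwise apply Theorem \ref{T2} with $(q-q')\eta$ in place of $\eta$. The resulting $R$ satisfies $\widehat V(R)\le q|R|$ and $|R|-\widehat V(R)\ge|R^\circ\setminus\cU_t|-\eta n^2$. With high probability $E_*\in\cE$, and then
\[
|\widehat R\setminus E_*|\ge|\widehat R|-\widehat V(\widehat R)\ge|R|-\widehat V(R).
\]
This proves the corollary. \qed

\subsection{Proof of Theorem \ref{T3}}

Here $\cU_t=E_*$. Run Steps 1 and 2 of the proof of Theorem \ref{T2}. For part ii), first append to $F$ the $K$ class indicators of $E^\circ$, which can only increase $\omega$. Rows of $H$ in one community are proportional, so
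\begin{equation}\label{A6}
\Psi\ge E_*\ \text{ entrywise},\qquad n^{-2}\sum_{a,b}(\Psi-E_*)_{ab}\le\eta+1/n.
\end{equation}
Take $\eta$ small compared with the squared community masses. Any two communities then contain a pair to which \eqref{A3} applies. Since $\theta$ is bounded above and below, the vectors $u_a$ lie on $K$ rays whose pairwise angles are bounded below. Their norms are bounded away from $0$ and $\infty$.

The \emph{table} of a partition lists the fraction of nodes in each intersection of one of its classes with a cell of $\ell_J$. We claim that, uniformly over $E\in\cE_K$ and up to relabeling of classes, the table of $E$ differs from that of $E_*$ by $o(1)$.

Suppose not. Take a sequence of configurations with the above properties, with $\epsilon_n\to0$ and $\|p_v-p_u\|_2\le2\epsilon_n$, along which the difference stays bounded below. Here $v$ satisfies \eqref{witness} for $E$. Pass to a subsequence on which the empirical law of $(\ell_J(a),u_a)$ converges weakly to some $\nu$, and that of $(\ell_J(a),v_a)$ converges vaguely to some $\nu'$. Each $\Po(y;\cdot)$ vanishes at infinity, so $\nu$ and $\nu'$ give the same Poisson mixture in each cell. Thus $\nu'=\nu$, and both convergences are weak.

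Within each class of $E$, the vectors $v_a$ lie on one ray. Pass to a further subsequence on which these rays, and the parts of the empirical law contributed by each class, converge. The measure $\nu$ charges $K$ distinct rays and does not charge the origin. As $E$ has at most $K$ classes, its limiting rays are exactly these $K$ rays. The part contributed by each class therefore converges to the restriction of $\nu$ to one ray. The same is true of $E_*$. The two tables thus have the same limit, a contradiction.

For part i), Lemma \ref{L4} a) and \eqref{A6} give $|\ip{R^\circ-\bar R}{E_*}|\le2\eta+o(1)$. The claim gives $\ip{\bar R}{E}=\ip{\bar R}{E_*}+o(1)$ uniformly over $\cE_K$. Round $\bar R$ as in \eqref{A5}.

For part ii), let $f$ be a class indicator of $E^\circ$ and put $e=f-Af$. By Lemma \ref{L4} c) and \eqref{A6},
\[
\sum_{\text{communities }C}\Big(\frac1n\sum_{a\in C}e_a\Big)^2=\ip{ee^T}{E_*}+O(1/n)\le2\eta+o(1).
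\]
Hence the fractional assignment given by the vectors $Af$ has error at most $\Mis(E^\circ,E_*)+K\sqrt{2\eta}+o(1)$. It is constant on cells, so assigning each cell to its most frequent community does at least as well. Call that partition $E'$. Since $\Mis(E',E)$ depends only on the table of $E$, the claim gives $\widehat r\le\Mis(E',E_*)+o(1)$. Finally, $\eta$ is arbitrary. \qed

\subsection{Proofs of Proposition \ref{P1} and Corollary \ref{Co2}}

We check the criterion of Lemma \ref{L5} i), with $\Delta$ as defined there. In part i), identifiability of Poisson mixtures gives a $j$ with $\int(\bar W_{x'}-\bar W_x)(y)\Po(j;tm(y))\,dy\neq0$. Let $f_b$ indicate that $b$ has degree $j$ in $X_t$. The degrees and latent variables of two distinct nodes are asymptotically independent, so $n^{-1}\Delta^Tf$ converges in probability to this integral. Use $f$ or $-f$.

For part ii), we use the following result of Le et al. (2017). If $\bar d=n\max h_{ab}$ exceeds an absolute constant, then deleting all edges at nodes of degree above $2\bar d$ leaves a matrix within $C\sqrt{\bar d}$ of the expected adjacency matrix in spectral norm, with high probability. Apply this to $X_t$.

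The $K$ nonzero eigenvalues of $H$ have magnitude of order $d$. Let $V$ and $\widehat V$ be $\sqrt n$ times the matrices of the $K$ leading eigenvectors, by magnitude, of $H$ and of the trimmed matrix. The rows of $V$ lie in a ball of constant radius. Project the rows of $\widehat V$ onto that ball. By the Davis--Kahan theorem, with high probability
\begin{equation}\label{A7}
n^{-1}\|\widehat V-VO\|_F^2\le C/d
\end{equation}
for some orthogonal $O$. If $\pi(x)\ne\pi(x')$, then $\Delta$ lies in the column space of $V$ and $\|\Delta\|\ge c\sqrt n$ with high probability. Thus $n^{-1}\|\widehat V^T\Delta\|\ge c(1-\sqrt{C/d})$. For $d\ge4C$, the rescaled columns of $\pm\widehat V$ form the required list.

For Corollary \ref{Co2}, fix a large $d$ and take $j=\lfloor d_n/d\rfloor$. Then $X_{1/j}$ satisfies Condition \ref{C2} with kernel $dW_0$. Apply Corollary \ref{Co1} to this graph with $t=1/2$ and $R^\circ=\{\{a,b\}:\omega(\widehat V_a,\widehat V_b)\ge\delta\}$. Its conclusion persists for the intersection, which only lowers $\widehat V(\cdot)$. The quantity $\omega(V_a,V_b)$ converges to a function of $(\xi_a,\xi_b)$ that does not depend on $d$ and vanishes exactly when the profiles agree. By \eqref{A7}, if $\delta$ is small and then $d$ is large, $R^\circ$ differs from the complement of $E_*$ on an arbitrarily small fraction of pairs. That complement contains a positive fraction of all pairs, so the result follows. \qed

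\subsection{Proof of Theorem \ref{T4}}

We use three known facts.
\begin{enumerate}
\item[(F1)] $M$ is not identically zero if and only if $d\lambda^2>1$ (Evans et al., 2000; Mossel et al., 2015).
\item[(F2)] If $d\lambda^2>1$, some estimator has absolute correlation with the spins bounded away from zero, with high probability (Massouli\'e, 2014; Mossel et al., 2018).
\item[(F3)] Suppose each spin on the tree is revealed independently with probability $\varepsilon\ge0$. The belief propagation recursion for the law of the posterior mean of the root has at most one nontrivial symmetric fixed point (Yu and Polyanskiy, 2024).
\end{enumerate}

If $M=0$, then $\beta(q)=0$. Otherwise, given the root spin, $\operatorname{artanh}M$ is compound Poisson with nonzero jumps. So $M$ takes values arbitrarily close to $\pm1$, which gives $\PP(\zeta<q)>0$ and $\beta(q)>0$.

\emph{Upper bound.} Pick a uniform pair and let $I_n$ indicate its rejection. Let $\zeta_{n,r}$ be the probability that its two spins agree, given the graph and the spins at distance at least $r$ from both nodes. The two neighborhoods converge to independent trees. The likelihood factor from absent edges is constant in the hidden spins up to $1+o_p(1)$, since both communities have size $n/2+o_p(n)$. Hence $\zeta_{n,r_n}\to\zeta$ in law if $r_n\to\infty$ slowly. Any joint limit $(I,\zeta)$ of $(I_n,\zeta_{n,r_n})$ satisfies $\EE[I(\zeta-q)]\le0$, and the expected power converges to $2\EE[I(1-\zeta)]$ along the same subsequence. Take $\phi(\zeta)=\EE[I\mid\zeta]$.

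\emph{Lower bound.} Let $t<1$ with $td\lambda^2>1$, and let $M_t$ be the analogue of $M$ at degree $td$. By (F2) and Lemma \ref{L5} i), $\cU_t=E_*$. On the tree of degree $td$, reveal each spin with probability $\varepsilon>0$, and compute the posterior mean of the root from the first $r$ generations. As $r\to\infty$, its law converges to a nontrivial fixed point, whether or not the spins at depth $r$ are also revealed. By (F3) the two limits agree, so their second moment is at least $\EE M_t^2$. As $\varepsilon\to0$, any limit point is therefore a nontrivial fixed point for $\varepsilon=0$, which by (F3) is the law of $M_t$. The same argument, with the monotonicity of $\EE M_t^2$, shows that $M_t\to M$ in law as $t\uparrow1$.

Perform this local computation at each node of $X_t$, with $\varepsilon_n\to0$ and $r_n\to\infty$ slowly, and call the results $M_{(a)}$. The revealed spins amount to $o(n)$ bits. By local convergence, the empirical joint law of the spins and the $M_{(a)}$ converges to that of the root spin and $M_t$. Since $\PP(\zeta<q)>0$, the supremum defining $\beta(q)$ is approached by continuous $\phi$ that satisfy the constraint strictly. Reject $\{a,b\}$ with probability $\phi((1+M_{(a)}M_{(b)})/2)$. For $t$ near one, this is a member of a $t$-list with power near $\beta(q)$ and false discovery proportion below some $q'<q$. Corollary \ref{Co1} gives $\Pow(\widehat R)\ge\beta(q)-o_p(1)$. The upper bound applies to $\widehat R$ by Theorem \ref{T1}, and convergence in probability follows. \qed

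\section{Some key lemmas and their proofs}\label{SecB}

Lemma \ref{L1} holds for any $H$. The others assume Condition \ref{C2}.

\subsection{Lemma \ref{L1} and its proof}

\begin{lem}\label{L1}
Fix $H$, times $t<t'\le1$ and a $t$-computable labeling. On an enlarged probability space there are vectors $\widetilde Y_a$ which, given $(X_s)_{s\le t}$ and the seed, are independent with laws $\Po(\cdot\,;u_a)$. For all $x>0$,
\[
\PP\Big(\#\{a:Y_a\ne\widetilde Y_a\}>2(\|H\|_F^2+\tr H+x)\Big)\le e^{-x}.
\]
\end{lem}

\noindent\textit{Proof}. Put $\tau=t'-t$ and consider a pair with edge probability $h$. If it is an edge of $X_t$, it carries no held-out edge. Otherwise it carries one with probability $\tau h/(1-th)$, uniformly oriented. Conditionally on the past and independently over pairs, couple this optimally with two independent Poisson$(\tau h/2)$ counts, one for each orientation. The unconditional probability of disagreement is at most
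\[
th\cdot\tau h+(1-th)\Big\{\frac{\tau h}{1-th}-\tau h+(\tau h)^2\Big\}\le(2t\tau+\tau^2)h^2\le h^2 .
\]
Also add Poisson$(\tau h_{aa}/2)$ loops at each node $a$, counting any loop as a disagreement. Define $\widetilde Y_a$ from the Poisson counts. The number $Z$ of disagreements is a sum of independent indicators with $2\EE Z\le\|H\|_F^2+\tr H$. Since $\EE e^Z\le e^{2\EE Z}$, we have $\PP(Z>2\EE Z+x)\le e^{-x}$. Each disagreement affects at most two nodes. \qed

\subsection{Lemma \ref{L2} and its proof}

\begin{lem}\label{L2}
Let $\PP^X$ and $\QQ^X_{k,B}$ be the marginal laws of the graph. Then
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\ n^{-1}\KL(\PP^X\,\|\,\QQ^X_{k,B})=0 .
\]
\end{lem}

\noindent\textit{Proof}. Let $W_k$ be the average of $W$ over the squares of the $k\times k$ grid, so that $\|W-W_k\|_2\to0$. Realize the working labels as $\sigma_a=\lceil k\xi_a\rceil$. For small $\varepsilon>0$, restrict each entry of $w$ to exceed the corresponding value of $W_k$ by an amount in $[\varepsilon,2\varepsilon]$. This event has prior probability at least $(\varepsilon/B)^{k^2}$. We use the convexity of divergence and the bound $\KL(\mathrm{Ber}(h)\|\mathrm{Ber}(h'))\le(h-h')^2/(h'(1-h'))$. For $n\ge2B$ they give
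\[
\KL(\PP^X\,\|\,\QQ^X_{k,B})\le k^2\log(B/\varepsilon)+\frac n\varepsilon\big(2\|W-W_k\|_2^2+8\varepsilon^2+o(1)\big).
\]
Let $n\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. \qed

\subsection{Lemma \ref{L3} and its proof}

The next lemma says that a posterior draw can stand in for the truth.

\begin{lem}\label{L3}
Fix $t<t'\le1$, $L$, a continuous $\psi$ and $\eta>0$. Let $H'=(w_{\sigma_a\sigma_b}/n)$ come from a posterior draw of $\QQ_{k,B}$ given $X_{t'}$, made with a fresh seed. For all sufficiently large fixed $k$ the following holds. Take any $t$-list of pairs $(U,F)\in[-1,1]^{n\times n}\times[-1,1]^{n\times L}$. For all large $n$, with probability at least $1-\eta$, every member satisfies
\[
|\ip{U}{\Psi(H,F)-\Psi(H',F)}|\le\eta .
\]
\end{lem}

\noindent\textit{Proof}. We construct one statistic that estimates both terms. Let $H^\dagger$ be any mean matrix with entries at most $B/n$. Round the entries of $F$ to a fixed fine grid. By uniform continuity, this changes each entry of $\Psi(H^\dagger,F)$ by at most $\eta/8$. The rounded rows define a labeling into a fixed finite set. After rounding, $(H^\dagger F)_a$ is a fixed linear function of the vector $u^\dagger_a$ given by \eqref{u}, so $\psi$ becomes a fixed continuous function of $(u^\dagger_a,u^\dagger_b)$ on a compact set.

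By the Weierstrass theorem, this function is within $\eta/8$ of $e^{-\|v\|_1-\|v'\|_1}$ times a polynomial in $(v,v')$. The approximant equals $\sum_{y,y'}\gamma(y,y')\Po(y;v)\Po(y';v')$ for some finitely supported $\gamma$. Using the counts from the window $(t,t']$, put
\[
T=n^{-2}\sum_{a\ne b}U_{ab}\,\gamma(Y_a,Y_b).
\]
Suppose the network has mean $H^\dagger$. With $\widetilde Y_a$ in place of $Y_a$, the conditional mean of $T$ is within $\eta/4+O(1/n)$ of $\ip{U}{\Psi(H^\dagger,F)}$. One node changes $T$ by at most $4\|\gamma\|_\infty/n$, and $\|H^\dagger\|_F^2+\tr H^\dagger\le B^2+B$. McDiarmid's inequality and Lemma \ref{L1} give, for large $n$,
\[
\PP\big(|T-\ip{U}{\Psi(H^\dagger,F)}|>\eta/2\big)\le e^{-2cn}.
\]
The constant $c>0$ depends only on $(t,t',L,B,\psi,\eta)$, and in particular not on $k$. Let $\mathcal B(H^\dagger)$ be the event that this deviation occurs for some member of the list. By a union bound it has probability at most $e^{-cn}$ for large $n$, uniformly in $H^\dagger$. In particular $\PP(\mathcal B(H))\le e^{-cn}$.

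Now generate $X_{t'}$ from $\QQ_{k,B}$ instead of $\PP$. Then produce its marks, its orientations, the list and $H'$ by the same conditional laws as before. Call the joint law $\QQ$. By Bayes' rule, under $\QQ$ and given $H'$, the marked graph is a thinned network with mean matrix $H'$. Hence $\QQ(\mathcal B(H'))\le e^{-cn}$. The two joint laws differ only in the marginal law of $X_{t'}$, so their divergence is at most $\KL(\PP^X\|\QQ^X_{k,B})$. The data processing inequality gives
\[
\PP(\mathcal B(H'))\le\frac{\KL(\PP^X\,\|\,\QQ^X_{k,B})+\log2}{cn}.
\]
By Lemma \ref{L2}, this is at most $\eta/2$ for large $k$ and $n$. Outside $\mathcal B(H)\cup\mathcal B(H')$, both terms are within $\eta/2$ of $T$. \qed

\subsection{Lemma \ref{L4} and its proof}

\begin{lem}\label{L4}
Fix $t<1$, $L$, a continuous $\psi$ with values in $[0,1]$, and $\eta\in(0,1)$. There is a fixed level $J$ with the following property. Take any $t$-list of pairs $(R,F)\in[0,1]^{n\times n}\times[-1,1]^{n\times L}$. For large $n$, with probability at least $1-\eta$, each member admits a partition into unions of cells of $\ell_J$ whose averaging matrix $A$ satisfies
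\begin{enumerate}
\item[a)] $|\ip{R-ARA}{\Psi(H,F)}|\le\eta$;
\item[b)] $n^{-1}\sum_a\|(HF-HAF)_a\|\le\eta$;
\item[c)] $|\ip{ee^T}{\Psi(H,F)}|\le\eta$ for every column $e$ of $F-AF$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof}. Choose $s$ with $t_s\ge t$, and choose $N$ so that $\varrho=\sqrt{(1+L)/N}\le\eta/(2B)$. For a value of $k$ chosen below, let $H^i$ be the mean matrix belonging to the draw $\sigma^{s+i,k,B}$, $1\le i\le N$. Let $A_i$ be the averaging matrix of the common refinement of the first $i$ of these draws, with $A_0$ averaging over all nodes. Put $G_i=F-A_iF$. Then $A_i$ is $t_{s+i}$-computable.

For each $0\le i<N$, apply Lemma \ref{L3} twice, with window $(t_{s+i},t_{s+i+1}]$, draw $H^{i+1}$ and tolerance $\eta/(8N)$. The first application uses $\psi$, with the pairs $(R-A_iRA_i,F)$ and $(ee^T/4,F)$ for the columns $e$ of $G_i$. The second uses the function $(v,v')\mapsto\|v\|$, with the pair $(\mathbf 1\mathbf 1^T,G_i/2)$. Fix $k$ large enough for all $2N$ applications, and let $J=\max(s+N,k,B)$. With probability at least $1-\eta$, the following holds for all members and all $i$: the three quantities in a)--c) with $A=A_i$ change by at most $\eta/2$ when $H$ is replaced by $H^{i+1}$.

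The projections are nested, so their increments are orthogonal and
\[
\sum_{i=0}^{N-1}\Big\{n^{-2}\|A_{i+1}RA_{i+1}-A_iRA_i\|_F^2+n^{-1}\|A_{i+1}G_i\|_F^2\Big\}\le1+L .
\]
For each member, pick an $i$ whose term is at most $\varrho^2$. Both $H^{i+1}$ and $\Psi'=\Psi(H^{i+1},F)$ are unchanged by multiplication with $A_{i+1}$ on either side. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
|\ip{R-A_iRA_i}{\Psi'}|&=|\ip{A_{i+1}RA_{i+1}-A_iRA_i}{\Psi'}|\le\varrho,\\
\|(H^{i+1}G_i)_a\|&=\|(H^{i+1}A_{i+1}G_i)_a\|\le B\varrho,\\
|\ip{ee^T}{\Psi'}|&\le n^{-1}\|A_{i+1}e\|^2\le\varrho^2 .
\end{align*}
Each bound is at most $\eta/2$, so $A=A_i$ satisfies a)--c). \qed

\subsection{Lemma \ref{L5} and its proof}

\begin{lem}\label{L5}
\begin{enumerate}
\item[i)] Let $m(x),m(x')>0$ and $\Delta_b=\bar W_{x'}(\xi_b)-\bar W_x(\xi_b)$. The pair $(x,x')$ is $t$-testable if and only if there are $c>0$ and a $t$-list of vectors in $[-1,1]^n$, depending on $X_t$ alone, which with high probability contains an $f$ with $n^{-1}\Delta^Tf\ge c$.
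\item[ii)] For each $\eta>0$ there are $L$, $\delta>0$ and a $t$-list of matrices in $[-1,1]^{n\times L}$ with the following property. With high probability, some member $F$ satisfies $\omega((HF)_a,(HF)_b)\ge3\delta$ for all but $\eta n^2$ of the ordered pairs $a\ne b$ outside $\cU_t$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof}. i) Given such a list, let $S_n$ be the index of its best member $f$, and take $r=1$. If the new node has exactly one neighbor $b$, decide for $x'$ with probability $(1+f_b)/2$. Otherwise decide for $x$. The two probabilities of deciding for $x'$ differ by at least $c/(2e)-o(1)$.

Conversely, let $\phi(X_t,S_n,y)\in[0,1]$ be a test, with $y$ the neighbor set of the new node, whose mean under $x'$ exceeds its mean under $x$ by a positive constant. Put
\[
f_b(X_t,S_n,y)=\phi(X_t,S_n,y\cup\{b\})-\phi(X_t,S_n,y\setminus\{b\}).
\]
Interpolate linearly between the two vectors of link probabilities. Along this path, the derivative of $\EE\phi$ is $r\,\EE[n^{-1}\Delta^Tf]$. So at some point of the path $\EE[n^{-1}\Delta^Tf]\ge3c$, for a constant $c>0$. The variable $n^{-1}\Delta^Tf$ is bounded, so it is at least $2c$ with probability bounded below.

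Let $\mathcal A$ be the event, determined by $(\xi,X_t)$, that $X_t$ has maximum degree at most $\log n$ and that $n^{-1}\Delta^Tf(X_t,S,y)\ge2c$ for some value $S$ of the side information and some $|y|\le\log n$. We have shown that $\liminf\PP(\mathcal A)>0$.

Generate $(\xi,X_t)$ from $n$ independent blocks, the $a$th holding $\xi_a$ and the uniform variables that decide the edges $\{a,b\}$ with $b<a$. Apply McDiarmid's inequality to the Hamming distance from $\mathcal A$. With high probability, changing at most $n^{2/3}$ blocks produces a configuration $(\xi',X')$ in $\mathcal A$. The graph $X'$ is obtained from $X_t$ by deleting all edges at no more than $n^{2/3}$ nodes and inserting at most $n^{2/3}\log n$ edges. There are $e^{o(n)}$ such modifications. Let the list consist of all vectors $f(X',S,y)$ over these modifications, all $S$ and all $|y|\le\log n$. Replacing $\xi'$ by $\xi$ changes $n^{-1}\Delta^Tf$ by $O(n^{-1/3})$, so this list has the required property.

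ii) Take a testable pair $(x,x')$, with $c$ and $f$ from part i). By Hoeffding's inequality, uniformly in $a$,
\[
n^{-1}\sum_b|W(\xi_a,\xi_b)-W(x,\xi_b)|=\|W(\xi_a,\cdot)-W(x,\cdot)\|_1+o_p(1),
\]
and likewise for $x'$. Hence $(W(x,\cdot),W(x',\cdot))$ has a neighborhood in $L^1\times L^1$ with the following property. With high probability, all $a,b$ with $(W(\xi_a,\cdot),W(\xi_b,\cdot))$ in the neighborhood satisfy
\begin{equation}\label{B1}
(H\mathbf 1)_a(Hf)_b-(H\mathbf 1)_b(Hf)_a\ge c\,m(x)m(x')/2 .
\end{equation}

Testability is an open condition in $L^1\times L^1$, so the set of testable pairs is measurable. The space is separable, so countably many of the neighborhoods cover this set. Finitely many, say $L-1$, cover all of it except a part of measure at most $\eta/2$. Let the list consist of the matrices $F=(\mathbf 1,f^{(1)},\dots,f^{(L-1)})$, with one column from each of the corresponding lists. The Gram determinant is at least the square of any $2\times2$ minor. Thus \e\-quation \eqref{B1} gives the bound for every covered pair, with $3\delta$ the smallest squared right side. By the law of large numbers for $U$-statistics, at most $\eta n^2$ testable ordered pairs are left uncovered with high probability. \qed

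\end{document}
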